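\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{A feasible adaptive refinement algorithm with doubly exponential
convergence for linear semi-infinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive refinement method with feasible iterates and monotone objective values is given for
linear semi-infinite programs on an interval, when the coefficient functions have bounded
derivatives of some order $s$. Wang proved finite termination for a method of this kind, without
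a rate. We prove that accuracy $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ iterations
whenever the slack function of one optimal solution has no zero of order $s$ or more. Uniqueness,
strict complementarity and second order conditions are not needed. This follows from a bound valid
for every problem with a Slater point and bounded level sets: the number of iterations is at most
an explicit integral times a double logarithm. If the derivative bounds are strict, then on each
problem every method that guarantees feasibility needs a number of evaluations proportional to the
same integral. The double logarithm is absent for $s\le2$ and cannot be avoided for $s\ge3$.
\end{abstract}

\section{Introduction}
We consider the linear semi-infinite program
\begin{equation}\tag{LSIP}
 \min_{x\in\R^n_+}\ c^\top x\qquad\text{s.t.}\qquad
 g(x,y):=a_0(y)+\sum_{i=1}^n a_i(y)x_i\ge0\quad\forall y\in Y .
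\end{equation}
Unless stated otherwise the index set is an interval, normalized to $Y=[0,1]$. We write $F$ for the
feasible set and $v^*$ for the optimal value, and we call $g(x,\cdot)$ the slack function of $x$.

Such problems occur in one-sided approximation, filter design and robust optimization, where a
point that violates the constraint slightly may be of no use. See \cite{GL,HK} for background.

Discretization and cutting plane methods approach $F$ from outside; rates for convex problems are
given in \cite{OC}. Local reduction methods \cite{HK} converge superlinearly near a nondegenerate
solution. The adaptive discretization method of Seidel and K\"ufer \cite{SK} converges
quadratically to a strongly stable point. The iterates of these methods are in general infeasible.
Papp \cite{Papp} replaces the data by interpolants of high degree and solves a semidefinite program.

Feasible points can be obtained by convexifying or concavifying the lower level problem
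\cite{FS,SS,WY}, or by restricting the right-hand side \cite{Mitsos,SP}. Wang \cite{Wang} adapted
the first approach to (LSIP). His method bounds each coefficient function from below on the cells
of a subdivision and trisects the active cells. For twice continuously differentiable data and
under the Slater condition, he proves feasibility, monotone convergence and finite termination
\cite[Theorems 3.7 and 3.9]{Wang}. These theorems give no bound on the number of iterations.

Sharp counts are known for the simpler task of minimizing one Lipschitz function $f$ with an error
certificate. On an interval the cost is governed by $\int(f-\min f+\epsilon)^{-1}$, as shown by
Hansen, Jaumard and Lu \cite{HJL}. Higher dimensions are treated by Bachoc, Cesari and
Gerchinovitz \cite{BCG} and by Zhao \cite{Zhao}. This integral grows at least like
$\log(1/\epsilon)$, so that theory allows at best linear convergence.

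In this paper we keep the outline of Wang's method and change two things. The lower bounds have an
arbitrary order $s$, and new knots are placed at the active indices themselves. We prove the
following.
\begin{itemize}
\item The iterates are feasible and monotone. The number of iterations is at most a constant,
depending only on $s$, times an explicit integral $N_\epsilon$, times a double logarithm
(Theorem~\ref{main}). The smoothness assumed in \cite{Wang} is covered by $s=2$, where the double
logarithm is absent.
\item If one optimal slack function has no zero of order $s$ or more, the error after $k$
iterations is eventually at most $\exp(-q^k)$ with $q>1$ (Corollary~\ref{rates}). No other
nondegeneracy and no starting point are needed. A version holds for compact index sets in any
dimension (Proposition~\ref{multi}).
\item If the derivative bounds are strict, then on each problem every method that guarantees
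feasibility needs $\Omega(N_\epsilon)$ evaluations (Theorem~\ref{lower}). For $s\ge3$ the double
logarithm is also necessary (Theorem~\ref{loglog}).
\end{itemize}
The main contribution is the case $s\ge3$. We know of no earlier feasible method with a
superlinear rate under such weak conditions.

Several ingredients are borrowed. Lower envelopes of orders one and two are due to Piyavskii
\cite{Piy} and to Breiman and Cutler \cite{BC}. Charging each iteration to one member of a small
set of constraints is in the spirit of Clarkson \cite{Clarkson}. Our randomized rule combines the
dual weighting of \cite{BR} with Pitt's random choice for vertex cover \cite{Pitt}. The sequences
in Definition~\ref{unres} resemble those that define the eluder dimension \cite{RVR}. The local
scale \eqref{scale} is of the type used by Fefferman and Phong \cite{FP}, and bounding sublevel
sets by divided differences is standard \cite{CCW}. Limits on the order of convergence of root
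finding go back to \cite{BWW}.

Section 2 constructs the inner approximations. Section 3 contains the algorithm and its analysis.
Section 4 examines three test problems, and Section 5 concludes. The more technical proofs are in
the appendices.

\section{Restriction of the lower level problem}
Fix an integer $s\ge1$. We assume that numbers $\alpha_0>0$ and $\alpha_1,\dots,\alpha_n\ge0$ are
known such that
\begin{equation}\tag{H}
 a_i\in C^{s-1}(Y)\ \text{ and }\ a_i^{(s-1)}\text{ is Lipschitz with constant }s!\,\alpha_i,
 \qquad i=0,\dots,n.
\end{equation}
Put $\rho(x)=\alpha_0+\sum_{i=1}^n\alpha_ix_i$, which is positive on $\R^n_+$. An \emph{evaluation}
at $\tau\in Y$ returns the Taylor polynomials $P_{i,\tau}$ of degree $s-1$ of all the $a_i$ at
$\tau$. Logarithms are natural.

\subsection{Lower-bound functions of order $s$}
For a finite nonempty set $T\subset Y$ of knots, let $d_T(y)=\dist(y,T)$ and
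\[
 a_i^T(y)=\max_{\tau\in T}\bigl\{P_{i,\tau}(y)-\alpha_i|y-\tau|^s\bigr\},\qquad
 g_T(x,y)=a_0^T(y)+\sum_{i=1}^na_i^T(y)x_i .
\]
The functions $a_i^T$ are continuous and do not decrease when knots are added. Taylor's theorem
gives $|a_i(y)-P_{i,\tau}(y)|\le\alpha_i|y-\tau|^s$. Hence
\begin{equation}\label{sandwich}
 g(x,y)-2\rho(x)\,d_T(y)^s\le g_T(x,y)\le g(x,y)\qquad(x\in\R^n_+,\ y\in Y).
\end{equation}

\subsection{The inner approximation region}
The restricted problem is
\begin{equation}\tag*{R($T$)}
 \min\ c^\top x\qquad\text{s.t.}\qquad
 x\in F(T):=\{x\in\R^n_+\mid g_T(x,y)\ge0\ \ \forall y\in Y\}.
\end{equation}
By the preceding paragraph,
\begin{equation}\label{nested}
 F(T)\subseteq F(T')\subseteq F\qquad\text{whenever }T\subseteq T'.
\end{equation}

Problem R($T$) is a finite conic program. Indeed, the derivative of $P_{i,\tau}(y)$ with respect to
$\tau$ is $a_i^{(s)}(\tau)(y-\tau)^{s-1}/(s-1)!$ almost everywhere. By (H), the expression
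$P_{i,\tau}(y)-\alpha_i|y-\tau|^s$ therefore does not decrease as $\tau$ moves towards $y$. Between
two consecutive knots, $a_i^T$ is thus the maximum of two polynomials of degree at most $s$. So
this subinterval splits into at most $s(n+1)+1$ pieces, independent of $x$, on which
$g_T(x,\cdot)$ is a polynomial. Nonnegativity on one piece is a semidefinite constraint with two
blocks of order at most $\lfloor s/2\rfloor+1$ \cite{Nesterov}. In particular R($T$) is a second
order cone program for $s\le3$. Section~\ref{remarks} shows how to use linear programs instead.

\section{Numerical method}
As in \cite[Theorem 3.7]{Wang}, we assume:
\begin{equation}\tag{S}
 \text{some }\bar x\in\R^n_+\text{ has }\min_{y\in Y}g(\bar x,y)>0,\text{ and }
 \{x\in F\mid c^\top x\le c^\top\bar x\}\text{ is bounded.}
\end{equation}
Then all level sets of $c^\top x$ on $F$ are compact. The following lemma, proved in the appendix,
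supplies the indices at which we refine.

\begin{lemma}\label{alt}
Assume (H) and (S), and let $T$ be a set of knots.
\begin{itemize}
\item[(I)] If R($T$) has no Slater point, there are at least one and at most $n+2$ indices
$y_j\in Y$, with weights $\lambda_j>0$, such that $\sum_j\lambda_jg_T(x,y_j)\le0$ for all
$x\in\R^n_+$.
\item[(II)] If R($T$) has a Slater point, it has a solution $x_T$. There are at most $n$ active
indices $y_j$, with KKT multipliers $\lambda_j>0$, such that
$\sum_j\lambda_jg_T(x,y_j)\le c^\top x-c^\top x_T$ for all $x\in\R^n_+$.
\end{itemize}
\end{lemma}

\subsection{Adaptive refinement algorithm}
Case (I) takes the place of a separate search for an initial subdivision.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (Refinement at the active indices)
\smallskip\hrule
\begin{itemize}
\item[\textbf{S1.}] Choose a tolerance $\epsilon\ge0$. Evaluate at $T_0=\{0,1\}$ and set $k=0$.
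\item[\textbf{S2.}] Solve R($T_k$) to obtain $y_j$ and $\lambda_j$ as in Lemma~\ref{alt}. In case
(II) put $x_k=x_{T_k}$. Let $E_k=\sum_j\lambda_jd_{T_k}(y_j)^s$.
\item[\textbf{S3.}] In case (II), stop and return $x_k$ if $4E_k\le\epsilon$.
\item[\textbf{S4.}] Form $T_{k+1}$ from $T_k$ by one of two rules.\\
\emph{Rule A}: add all the $y_j$.\\
\emph{Rule B}: add a single $y_j$, drawn with probability $\pi_j=\lambda_jd_{T_k}(y_j)^s/E_k$.\\
Evaluate at the new knots, increase $k$ by one and return to S2.
\end{itemize}
\hrule\medskip

Rule A is deterministic and uses at most $n+2$ evaluations per iteration. Rule B uses one. We shall
see that $E_k>0$ whenever S4 is reached.

For $x\in F$ define the normalized slack and the normalized gap,
\[
 f_x(y)=\frac{g(x,y)}{\rho(x)},\qquad \Delta(x)=\frac{c^\top x-v^*}{\rho(x)},
 \qquad\text{and put}\qquad \gamma=\frac{\min_Yf_{\bar x}}{1+2\Delta(\bar x)}>0 .
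\]
We call $x$ \emph{$\epsilon$-accurate} if $x\in F$ and $\Delta(x)\le\epsilon$. Note that
$f_x^{(s-1)}$ is Lipschitz with constant $s!$.

\begin{definition}
For a nonnegative $f\in C^{s-1}[0,1]$ let
\begin{equation}\label{scale}
 h_f(y)=\max_{0\le j<s}\Bigl|\frac{f^{(j)}(y)}{j!}\Bigr|^{1/(s-j)},\qquad
 \N(f)=1+\int_0^1\frac{dy}{h_f(y)} .
\end{equation}
For $\epsilon>0$ let
$N_\epsilon=\inf\{\N(f_x+\gamma\epsilon)\mid x\text{ is $\epsilon$-accurate}\}$.
\end{definition}

For $s=1$ this is the integral of \cite{HJL}. For $s\ge3$ the scale $h_f$ can stay positive at an
interior zero of $f$, and $N_\epsilon$ can then stay bounded as $\epsilon\to0$.

\begin{theorem}[Convergence of Algorithm 1]\label{main}
Assume (H) and (S), and let $0<\epsilon\le1$.
\begin{itemize}
\item[(1)] Once case (II) occurs, it occurs in all later iterations. The points $x_k$ are feasible
for (LSIP), and $c^\top x_k$ is nonincreasing. The returned point satisfies
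$c^\top x_k-v^*\le\epsilon\rho(x^*)/2$ for every optimal solution $x^*$.
\item[(2)] The number of iterations under Rule A, and its expectation under Rule B, are at most
\begin{equation}\label{bound}
 C_s\,N_\epsilon\,\log\log\Bigl(16+\frac{(\gamma\epsilon)^{-1/s}}{N_\epsilon}\Bigr),
\end{equation}
where $C_s$ depends only on $s$. For $s\le2$ they are at most $C_sN_\epsilon$.
\end{itemize}
\end{theorem}

For small $\epsilon$ the returned point is itself $\epsilon$-accurate. Indeed, by compactness it
is then so close to some optimal $x^*$ that $\rho(x^*)\le2\rho(x_k)$.

\subsection{Number of iterations}
The proof does not follow the points $x_k$, which need not converge. It compares the new knots
with the slack function of one fixed point. This is why no stability of the solution is needed.

\begin{definition}\label{unres}
Let $K\ge1$. A sequence $u_1,\dots,u_r$ in $Y$ is \emph{$K$-unresolved} for a function $f$ if
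\[
 f(u_l)\le Kd_l^{\,s}\quad\text{for all }l,\qquad\text{where }
 d_l=\dist\bigl(u_l,\ T_0\cup\{u_1,\dots,u_{l-1}\}\bigr).
\]
Let $L_K(f)$ be the supremum of the lengths of such sequences.
\end{definition}

\begin{lemma}\label{charge}
Let $0<\epsilon\le1$, let $x$ be $\epsilon$-accurate, and put $f=f_x+\gamma\epsilon$. Step S4 is
executed at most $L_{16}(f)$ times under Rule A, and at most $2L_{16}(f)$ times in expectation
under Rule B.
\end{lemma}

\begin{proof}
Consider an iteration that reaches S4, and let $z\in F$. By \eqref{sandwich} and Lemma~\ref{alt},
the sum $\sum_j\lambda_jf_z(y_j)$ is at most $2E_k$ in case (I). In case (II) it is at most
$2E_k+\Delta(z)$, because $c^\top x_k\ge v^*$, and we also have $\epsilon<4E_k$. So in both cases
\[
 \sum_j\lambda_jf_z(y_j)\le\bigl(2+4\Delta(z)/\epsilon\bigr)E_k .
\]
With $z=\bar x$ this gives $\gamma\epsilon\sum_j\lambda_j\le2E_k$, which shows that $E_k>0$ in
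case (I) as well. With $z=x$ the right side is at most $6E_k$. Adding the two bounds,
\[
 \sum_{j:\,\pi_j>0}\pi_j\,\frac{f(y_j)}{d_{T_k}(y_j)^s}
 \le\frac1{E_k}\sum_j\lambda_jf(y_j)\le8 .
\]
Call $y_j$ useful if $f(y_j)\le16\,d_{T_k}(y_j)^s$. By Markov's inequality the useful indices have
total probability at least $1/2$. Thus Rule A always adds a useful knot, and Rule B does so with
conditional probability at least $1/2$.

Select one useful knot from each iteration that adds one. Since $T_k$ contains $T_0$ and all
knots selected earlier, the selected knots form a $16$-unresolved sequence. There are at most
$L_{16}(f)$ of them. This proves the claim for Rule A, and summing the conditional probabilities
proves it for Rule B.
\end{proof}

Put $\phi(t)=\log\log(16+t)$. This function is increasing, concave and greater than $1$ on
$[0,\infty)$. Hence $M\phi(t/M)$ is increasing in $M>0$.

\begin{lemma}\label{count}
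Let $f\ge\sigma>0$ on $[0,1]$, let $f^{(s-1)}$ be Lipschitz with constant $s!$, and let
$T_0=\{0,1\}$. Then
\[
 L_K(f)\le C\,\N(f)\,\phi\bigl(\sigma^{-1/s}/\N(f)\bigr),
\]
where $C$ depends only on $s$ and $K$. For $s\le2$ we have $L_K(f)\le C\,\N(f)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a partition on whose cells one derivative is large.}
Write $b_j=f^{(j)}/j!$ and $\kappa=2^{-s-2}$. Fix $w\in Y$ and let $h=h_f(w)$, so that
$|b_i(w)|\le h^{s-i}$ for all $i<s$. If $y\in Y$ and $t=|y-w|\le2\kappa h$, Taylor's theorem gives,
for $j<s$,
\begin{equation}\label{slow}
 |b_j(y)-b_j(w)|\le\sum_{i=j+1}^s\binom ijh^{s-i}t^{i-j}
 \le2^sh^{s-j}\,\frac th\le\frac12h^{s-j}.
\end{equation}
In particular $h_f(y)\le2h$.

Define $w_0=0$ and $w_{i+1}=\min\{1,\,w_i+\kappa h_f(w_i)\}$ until $1$ is reached. Each cell
$[w_i,w_{i+1}]$, except perhaps the last, contributes at least $\kappa/2$ to $\int1/h_f$. So the
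number $M$ of cells is at most $2\N(f)/\kappa$.

Let $J$ be a cell with left endpoint $w$ and length $\ell\le\kappa h_f(w)$. Let $j$ attain the
maximum in the definition of $h_f(w)$. By \eqref{slow},
\begin{equation}\label{large}
 |b_j(y)|\ge\tfrac12h_f(w)^{s-j}\ge\ell^{\,s-j}
 \qquad\text{for all }y\in Y\text{ with }\dist(y,J)\le\ell .
\end{equation}

\emph{Step 2: the terms in one cell.}
Take a $K$-unresolved sequence and consider its terms in $J$, except the first of them. For these
terms $e_l:=d_l/\ell\le1$. Any two terms with $e_l\ge e$ are at least $e\ell$ apart, so there are
at most $1+1/e$ such terms.

If $j=0$, then $\ell^s\le f(u_l)\le Kd_l^{\,s}$. Thus $e_l\ge1/K$, and $J$ contains at most $K+2$
terms in all.

If $j=1$, then $f'$ has constant sign on the set in \eqref{large}. Both points $u_l\pm d_l$ belong
to this set, since $0,1\in T_0$ and $d_l\le\ell$. Moving from $u_l$ in the direction in which $f$
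decreases, and using $f\ge0$, we get $\ell^{s-1}d_l\le f(u_l)\le Kd_l^{\,s}$. Again $e_l\ge1/K$,
and $J$ contains at most $K+2$ terms. For $s\le2$ there is no other case, and the lemma follows.

Now let $2\le j\le s-1$, and put $q=(s-\frac12)/(s-1)>1$. Suppose that, for some $e\in(0,1)$, there
are $j+1$ terms with $e^q<e_l\le e$. They are more than $e^q\ell$ apart, and
$0\le f\le K(e\ell)^s$ at each of them. The divided difference of $f$ at these points equals
$b_j(\xi)$ for some $\xi\in J$. Its Lagrange form and \eqref{large} give
\[
 \ell^{\,s-j}\le\frac{(j+1)K(e\ell)^s}{(e^q\ell)^j}.
\]
Therefore $e^{s-1/2}=e^{q(s-1)}\le e^{qj}\le sKe^s$, that is, $e\ge(sK)^{-2}$.

Let $e_*=(2sK)^{-2}$. We have shown that each of the ranges
$(e_*^{\,q^{i+1}},e_*^{\,q^i}]$, $i=0,1,\dots$, contains $e_l$ for at most $s-1$ terms. At most
$1+1/e_*$ terms have $e_l>e_*$. Finally, $\sigma\le Kd_l^{\,s}$ gives
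$e_l\ge(\sigma/K)^{1/s}/\ell$, so the $i$th range is empty unless
$q^i\le\log(K\ell\sigma^{-1/s})$. Hence $J$ contains at most $C'\phi(\ell\sigma^{-1/s})$ terms,
with $C'=C'(s,K)$.

\emph{Step 3: summation.}
The lengths of the cells add up to $1$. By Jensen's inequality the sequence has at most
$C'M\phi(\sigma^{-1/s}/M)$ terms. This expression increases with $M$, and $M\le2\N(f)/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A Slater point of R($T_k$) is one of R($T_{k+1}$). Feasibility and monotonicity follow from
\eqref{nested}. For an optimal $x^*$, Lemma~\ref{alt}(II) and \eqref{sandwich} give
\[
 v^*-c^\top x_k\ge\sum_j\lambda_jg_{T_k}(x^*,y_j)\ge-2\rho(x^*)E_k .
\]
Together with S3 this proves (1). For (2), apply Lemma~\ref{charge}, then Lemma~\ref{count} with
$K=16$ and $\sigma=\gamma\epsilon$, and take the infimum over the $\epsilon$-accurate points $x$.
\end{proof}

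A \emph{zero of order $s$ or more} of a function is a point at which the function and its first
$s-1$ derivatives vanish.

\begin{corollary}\label{rates}
Assume (H) and (S), and let $x^*$ be any optimal solution. As $\epsilon\to0$, the number of
iterations (its expectation under Rule B) is
\begin{itemize}
\item[(a)] $O(\epsilon^{-1/s})$ in all cases;
\item[(b)] $O(\log(1/\epsilon))$ if $s=2$ and $g(x^*,y)\ge\mu\dist(y,Z)^2$ for some $\mu>0$ and
some finite nonempty set $Z$;
\item[(c)] $O(\log\log(1/\epsilon))$ if $g(x^*,\cdot)$ has no zero of order $s$ or more.
\end{itemize}
If Rule A is run with $\epsilon=0$, then either it stops at an optimal solution, or $c^\top x_k$
decreases to $v^*$ and all accumulation points are optimal. In case (c) there is then a $q>1$ such
that
\[
 0\le c^\top x_k-v^*\le\exp(-q^k)\qquad\text{for all large }k .
\]
If the $a_i$ are analytic on $[0,1]$ and $a_0$ is not in the span of $a_1,\dots,a_n$, then the
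condition in (c) holds for all $s\ge s_0$, where $s_0$ does not depend on $c$.
\end{corollary}

\begin{proof}
We have $N_\epsilon\le\N(f)$ for $f=f_{x^*}+\gamma\epsilon$. For (a), use
$h_f\ge(\gamma\epsilon)^{1/s}$ and the monotonicity of $M\phi(t/M)$. For (b), use $h_f\ge f^{1/2}$.
In case (c), $h_f\ge h_{f_{x^*}}$, and the latter function is continuous and positive. So
$N_\epsilon$ is bounded.

The tolerance affects only the stopping test. The claims for $\epsilon=0$ therefore follow from
Theorem~\ref{main}(1). In case (c) we apply it with tolerance $\exp(-e^{k/C})$, where $C$ is the
constant implied in (c).

For the last claim, let $V$ be the span of $a_0,\dots,a_n$, with any norm. Consider the pairs
$(v,y)\in V\times Y$ such that $\|v\|=1$ and $y$ is a zero of $v$ of order $s$ or more. They form a
compact set that decreases with $s$. By analyticity these sets have empty intersection, so one of
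them is empty. Finally, $g(x^*,\cdot)$ is a nonzero element of $V$.
\end{proof}

\subsection{Comparison with all feasible methods}
Consider any method that knows $c$, $s$ and the $\alpha_i$, and learns about the coefficient
functions through evaluations. It may be adaptive and randomized, and its other computations are
free. We call it \emph{safe} if every point it returns is feasible, for all coefficient functions
satisfying (H) and all outcomes of its random choices. Algorithm 1 is safe by \eqref{nested}.

Suppose that a safe method returns $x$ after evaluating on a set $S$. Then $x$ must remain feasible
when the $a_i$ are replaced by functions that satisfy (H) and agree with them near $S$, because the
run is unchanged. Both theorems below rest on this observation.

\begin{theorem}\label{lower}
Assume (S), and suppose that (H) holds with $\theta\alpha_i$ in place of $\alpha_i$, where
$\theta<1$. Every run of a safe method that returns an $\epsilon$-accurate point makes at least
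$c_{s,\theta}N_\epsilon$ evaluations. Here $c_{s,\theta}>0$ depends only on $s$ and $\theta$.
\end{theorem}

The proof is in the appendix. Strictness of the bounds is also assumed in the Lipschitz lower bound
of \cite{BCG}. On each such problem, Rule B is thus within a double logarithm of every safe method,
even one designed for that problem. The next theorem shows that for $s\ge3$ no method has a better
bound than \eqref{bound}, up to a constant factor, whatever the size of $N_\epsilon$.

\begin{theorem}\label{loglog}
For $s\ge3$ there are constants $c',C'>0$, depending only on $s$, with the following property.
Let $N\ge1$ be an integer and $0<\epsilon\le c'N^{-s}$. There is a finite family of problems
satisfying (H) and (S), with $n=1$, $\gamma=1/3$ and $N_\epsilon\le C'N$, such that every safe
method that finds $\epsilon$-accurate points for all of them needs, on one of them, an expected
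number of evaluations of at least
\[
 c'N\log\log\frac1{N^s\epsilon}.
\]
\end{theorem}

The family is Problem 2 of Section 4, where the proof is given.

\subsection{Remarks}\label{remarks}
\noindent\textbf{Approximate KKT points.}
Finite termination in \cite{Wang} refers to a small KKT residual formed with indices of slack at
most $\delta$. This also follows here. Let $\nu$ be the multiplier of $x\ge0$ in the last
restricted problem. Then
\[
 \Bigl|c_i-\nu_i-\sum_j\lambda_ja_i(y_j)\Bigr|\le2\alpha_iE_k,\qquad
 \sum_j\lambda_jg(x_k,y_j)\le2\rho(x_k)E_k .
\]
The point $x_k$ lies in a fixed level set. So the indices with $g(x_k,y_j)>\delta$ have total weight
$O(\epsilon/\delta)$, and deleting them leaves a residual $O(\epsilon+\epsilon/\delta)$.

\medskip\noindent\textbf{Linear subproblems.}
The rates (a)--(c) can be attained with linear programs only. Note that Lemmas~\ref{alt} and
\ref{charge} and Theorem~\ref{main}(1) hold, with the same proofs, for any compact index set on
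which \eqref{sandwich} is valid. Let $G\supset\{0,1\}$ be a uniform grid of mesh
$\eta=1/\lceil\epsilon^{-2}\rceil$, and let $\beta_i$ be a Lipschitz constant of $a_i$. Apply
Algorithm 1 with index set $G$ and coefficient functions $a_i-\eta\beta_i$. The feasible set of
this problem lies in $F$, and every restricted problem is a linear program.

Let $x'=(1-t)x^*+t\bar x$ with $t=C\eta$. If the constant $C$ is large and $\epsilon$ is small, the
new slack of $x'$ is at least $(1-t)g(x^*,\cdot)$. Moreover $x'$ is $\epsilon$-accurate for the new
problem, its normalized slack is at least $f_{x^*}/2$, and the new value of $\gamma$ is at least
$\gamma/2$. So Lemma~\ref{charge} holds with $L_{32}(f_{x^*}+\gamma\epsilon)$ as the bound, and
Lemma~\ref{count} gives the same rates. Using $x'$ in place of $x^*$ in the proof of
Theorem~\ref{main}(1) shows that the final gap is $O(\epsilon)$.

These linear programs can be kept small. On each piece, the constraints say that a polynomial of
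degree at most $s$ is nonnegative at $r\le|G|$ equally spaced points. For $r>s\ge2$, the convex hull
of $\{(i,i^2,\dots,i^s)\mid i=1,\dots,r\}$ has an extended formulation with at most
$2(2\lfloor\log_2(r-1)\rfloor+2)^{\lfloor s/2\rfloor}$ inequalities \cite[Theorem 5]{BFMP}. By
linear programming duality, $O((\log(1/\epsilon))^{\lfloor s/2\rfloor})$ inequalities per piece
suffice, with auxiliary variables.

\medskip\noindent\textbf{Index sets of higher dimension.}
Let $Y\subset\R^m$ be compact. In place of (H), assume that $a_i$ is of class $C^s$ near the convex
hull of $Y$, and that on this hull its $s$th derivatives along unit vectors are bounded by
$s!\,\alpha_i$. Then \eqref{sandwich} holds, and Algorithm 1 can start from any finite nonempty
$T_0\subset Y$. We make no claim about the cost of solving R($T$) in this case.

\begin{proposition}\label{multi}
In this setting assume (S). Suppose that some optimal $x^*$ satisfies
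$g(x^*,y)\ge\mu\dist(y,Z)^p$ on $Y$, where $\mu>0$, $0<p<s$, and $Z$ is finite and nonempty. Then,
as $\epsilon\to0$, Rule A stops after at most
\[
 \frac{|Z|}{\log(s/p)}\,\log\log\frac1\epsilon+O(1)
\]
iterations. Rule B needs at most twice as many in expectation.
\end{proposition}

The proof is in the appendix.

\section{Test problems}
We study three problems analytically; no computations are reported. Throughout, $\chi$ is a fixed
smooth function with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and with support in
$(-1,1)$.

\medskip\noindent\textbf{Problem 1.} The first problem has the form of Problems 1--5 in \cite{Wang}:
\[
 \min_{x\in\R^2_+}\ x_1+\tfrac12x_2\qquad\text{s.t.}\qquad
 x_1+x_2y\ge\log(1+y)\quad\forall y\in[0,1].
\]
The solution is the tangent line at $y=\frac12$, and $c^\top x-v^*=g(x,\frac12)$. Since
$\frac14\le\partial_y^2g\le1$, Corollary~\ref{rates} shows that Algorithm 1 needs
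$O(\log(1/\epsilon))$ knots with $s=2$, and $O(\log\log(1/\epsilon))$ knots with $s=3$.

Both restrictions of \cite{Wang} imply $x_1+x_2\tau\ge\log(1+\tau')$ on each cell $[\tau,\tau']$.
Hence $g(x,y)\ge(\tau'-y)/2$ on that cell. On the other hand, a feasible $x$ with gap at most
$\epsilon$ satisfies
\[
 g(x,\tfrac12+t)\le2g(x,\tfrac12)+t^2-g(x,\tfrac12-t)\le2\epsilon+t^2 .
\]
So $[y,y+6\epsilon]$ contains a knot whenever $|y-\frac12|\le\sqrt\epsilon\le\frac12$. Those
restrictions therefore need $\Omega(\epsilon^{-1/2})$ knots, however the subdivision is chosen.

\medskip\noindent\textbf{Problem 2.} Consider
\begin{equation}\label{hard}
 \min_{x\ge0}\ x\qquad\text{s.t.}\qquad x-1+f(y)\ge0\quad\forall y\in Y,
\end{equation}
with $\min f=0$, $\alpha_0=1$ and $\alpha_1=0$. Here $\rho\equiv1$ and $v^*=1$, and $\bar x=2$ gives
$\gamma=1/3$. We hide each zero of $f$ in a nested sequence of intervals.

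\begin{proof}[Proof of Theorem \ref{loglog}]
All constants depend only on $s$.

\emph{One block.} Choose a small $\kappa>0$ and a smooth $1$-periodic function $\varphi_0$ that
equals $\kappa(y-\frac12)^2$ on $[\frac14,\frac34]$, is positive on the rest of $[0,1]$, and
satisfies $|\varphi_0^{(s)}|\le s!/2$. Let $0<\beta\le1/8$, $z_0=\frac12$ and $\delta_0=\frac14$.
For signs $\omega_1,\dots,\omega_D$ define
\[
 \delta_{j+1}=\beta\delta_j^{\,s-1},\qquad z_{j+1}=z_j+2\omega_{j+1}\delta_{j+1},\qquad
 I_j=[z_j-\delta_j,z_j+\delta_j],
\]
\begin{equation}\label{shift}
 \varphi_{j+1}(y)=\varphi_j(y)+\kappa\,\chi\Bigl(\frac{y-z_j}{\delta_j}\Bigr)
 \bigl[(y-z_{j+1})^2-(y-z_j)^2\bigr].
\end{equation}
The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. By induction
$\varphi_j=\kappa(y-z_j)^2$ on $I_j$, and $\varphi_D=\varphi_j$ outside $I_j$.

The bracket in \eqref{shift} is affine, with slope $O(\delta_{j+1})$ and size
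$O(\delta_{j+1}\delta_j)$ on $I_j$. So for $2\le r\le s$ the $r$th derivative of the added term is
$O(\kappa\delta_{j+1}\delta_j^{1-r})=O(\kappa\beta)$. It vanishes outside $I_j$ and on the middle
half of $I_j$, so the supports of these derivatives are disjoint for different $j$. Fix $\beta$ so
small that $|\varphi_D^{(s)}|\le s!/2$ on $[0,1]$ and $\varphi_D''\ge\kappa$ on $I_0$. Then
$\varphi_D\ge0$, with its only zero at $z_D$. Also $h_{\varphi_D}$ is bounded below by a positive
constant: use the second derivative on $I_0$ and the value elsewhere.

\emph{The family.} On $[i/N,(i+1)/N]$, for $0\le i<N$, let $f(y)=N^{-s}\varphi_D(Ny-i)$, with a
separate choice of signs in each block. Then $f$ is smooth, $|f^{(s)}|\le s!/2$, and
$N_\epsilon\le\N(f)\le C'N$.

Fix $c_0>0$ with $c_0|\chi^{(s)}|\le s!/2$. Let $D$ be the largest integer with
$c_0\delta_D^s>N^s\epsilon$. Since $\log(1/\delta_j)$ grows at most geometrically,
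$D\ge c_1\log\log(1/(N^s\epsilon))$ with $c_1>0$, provided $N^s\epsilon$ is small enough.

A safe method that returns $x\le1+\epsilon$ must evaluate in the copy of $I_D$ in every block.
Otherwise we subtract $c_0\delta_D^s\chi((y-z_D)/\delta_D)$ from $\varphi_D$ in a block that was
missed. This preserves (H) and all answers, and it makes $x$ infeasible.

\emph{Counting evaluations.} Draw all $ND$ signs independently and uniformly, and disclose them as
follows. Suppose an evaluation falls in a block in which $j$ signs are known, at the point $y$ in
block coordinates. As long as $j<D$ and $y\in I_j$, disclose $\omega_{j+1}$ and increase $j$.
Afterwards the answer is determined by the known signs, so the other signs remain independent and
uniform.

After each disclosure, $y$ lies in the new interval with probability at most $1/2$. An evaluation
therefore discloses at most two signs in conditional expectation. An evaluation in $I_D$ leaves no
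sign of its block unknown, so all $ND$ signs are disclosed by the end. The expected number of
evaluations is thus at least $ND/2$. This is an average over the family, so it holds for one of its
members.
\end{proof}

\noindent\textbf{Problem 3.} On an interval, Theorems~\ref{main} and \ref{lower} show that finding
good knots costs only a double logarithm more than knowing them. This is false on a square. Take
\eqref{hard} with $Y=[-1,1]^2$, $y=(u,w)$ and $s=6$.

Let $B\ge1$. Repeat the construction of one block with $\varphi_0=Bu^6$, $z_0=0$ and
$\delta_{j+1}=\beta\delta_j$, using $B$ in place of $\kappa$ and sixth powers in place of squares in
\eqref{shift}. The bracket now has degree five. So the sixth derivatives of the added terms have
disjoint supports and size $O(B\beta)$. For small $\beta$ we get
$|\varphi_D^{(6)}-6!\,B|\le6!/4$. Since $\varphi_D=B(u-z_D)^6$ on $I_D$, Taylor's theorem gives
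$\varphi_D\ge(B-\frac14)(u-z_D)^6$ everywhere. Put
\[
 f(u,w)=\varphi_D(u)+A\bigl(w-\zeta(u)\bigr)^2,\qquad \zeta(u)=u^2-\frac{Bu^4}{2A}.
\]
Up to a polynomial of degree five, $f$ equals $\varphi_D-Bu^6+B^2u^8/(4A)$. Choose $B$ large, and
then $A$ large and $\beta$ small. The sixth derivatives of $f$ along unit vectors are then at most
$6!/2$ in absolute value, and $f(y)\ge2|y-y^*|^6$ for $y^*=(z_D,\zeta(z_D))$.

By \eqref{sandwich}, the single knot $y^*$ makes the exact solution feasible for the restricted
problem. Yet the bump and disclosure arguments above apply unchanged to the coordinate $u$, now with
$D$ of order $\log(1/\epsilon)$. Every safe method therefore needs $\Omega(\log(1/\epsilon))$
evaluations in expectation on some member of this family.

\section{Conclusion}
Lower bounds of order $s$, together with refinement at the active indices, give a feasible and
monotone method whose number of iterations is bounded by \eqref{bound}. The convergence is doubly
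exponential as soon as one optimal slack function has only zeros of order less than $s$. With the
randomized rule the same bound counts evaluations, its constant is independent of $n$, and no safe
method improves on it by more than a constant factor.

The bounds count iterations and evaluations, and they assume that the restricted problems are solved
exactly. Arithmetic cost and numerical stability are not analyzed. Under the deterministic rule our
bound on evaluations is larger by a factor $n+2$, and we do not know whether this factor is needed.

\section{Appendices}

\noindent\textbf{Proof of Lemma \ref{alt}}\medskip

Let $W\subset\R^{n+1}$ be the convex hull of the vectors $(a_0^T(y),\dots,a_n^T(y))$, $y\in Y$. It
is compact. Suppose that $W$ does not meet $-\R^{n+1}_+$. Strict separation gives
$\xi\in\R^{n+1}_+$ with $\min_{y\in Y}\sum_{i=0}^n\xi_ia_i^T(y)>0$. After a small perturbation
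$\xi_0>0$, and then $(\xi_1,\dots,\xi_n)/\xi_0$ is a Slater point of R($T$). So in case (I) the set
$W$ contains a nonpositive vector. By Carath\'eodory's theorem this vector is a convex combination
of at most $n+2$ of the generators, which proves (I).

In case (II), $F(T)$ is a nonempty closed subset of $F$, so a solution $x_T$ exists by (S). A Slater
point can be perturbed to have positive coordinates. The KKT theorem for linear semi-infinite
programs with a compact index set, continuous data and a Slater point \cite{GL,HK} then gives
finitely many active indices $y_j$ and multipliers $\lambda_j>0$ with
\[
 c_i=\nu_i+\sum_j\lambda_ja_i^T(y_j)\quad(1\le i\le n),\qquad \nu\ge0,\qquad \nu^\top x_T=0 .
\]
By Carath\'eodory's theorem for cones, at most $n$ indices are needed. Since $g_T(x_T,y_j)=0$, for
$x\in\R^n_+$ we have
\[
 \sum_j\lambda_jg_T(x,y_j)=(c-\nu)^\top(x-x_T)\le c^\top x-c^\top x_T .
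\]
This proves (II).\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{lower}}\medskip

We may assume $\theta\ge1/2$. Let the method return $x$ after evaluating on $S$. The set $S$ is
nonempty, since otherwise we could subtract a large constant from $a_0$. Let $J$ be one of the at
most $|S|+1$ open intervals into which $S$ divides $(0,1)$, and let $u\in J$. We show that
$h_{f_x}(u)$ is at least a constant times $|J|$. After a reflection, we may assume that the distance
$\ell$ from $u$ to the right end of $J$ is at least $|J|/2$.

Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For
$\Lambda\ge1$ and $t>0$ put $\psi(t)=\chi_0(\Lambda^{-1}\log(t/\ell))$. Then
$|\psi^{(j)}(t)|\le C/(\Lambda t^j)$ for $1\le j\le s$, where $C$ denotes constants depending only
on $s$. Let $\tilde a_i=a_i$ on $[0,u]$. For $t=y-u>0$ let
\[
 \tilde a_i(y)=a_i(y)-\psi(t)R_i(y),\qquad R_i(y)=a_i(y)-P_{i,u}(y)+\theta\alpha_it^s .
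\]
The derivatives of $R_i$ of order less than $s$ vanish at $u$. Hence $\tilde a_i\in C^{s-1}$ and
$|R_i^{(j)}(y)|\le2\,s!\,\alpha_it^{s-j}$ for $j<s$. The function $\tilde a_i^{(s-1)}$ is Lipschitz,
and by Leibniz's rule, almost everywhere on $y>u$,
\[
 |\tilde a_i^{(s)}|\le\bigl|(1-\psi)a_i^{(s)}-\psi\,\theta\,s!\,\alpha_i\bigr|
 +\frac{C\alpha_i}\Lambda\le\theta\,s!\,\alpha_i+\frac{C\alpha_i}\Lambda .
\]
Choose $\Lambda=\Lambda(s,\theta)$ so that the right side is at most $s!\,\alpha_i$. Then the
$\tilde a_i$ satisfy (H) and agree with the $a_i$ outside a compact subset of $J$. Therefore $x$ is
feasible for them.

At $t_0=\ell e^{-2\Lambda}$ we have $\psi(t_0)=1$. The modified constraint at $u+t_0$, divided by
$\rho(x)$, reads
\[
 \sum_{j<s}\frac{f_x^{(j)}(u)}{j!}\,t_0^{\,j}\ge\theta t_0^{\,s}.
\]
One of the $s$ terms is at least $t_0^{\,s}/(2s)$. It follows that
$h_{f_x}(u)\ge t_0/(2s)\ge|J|e^{-2\Lambda}/(4s)$. Integrating over each $J$ gives
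\[
 \N(f_x)\le1+4se^{2\Lambda}(|S|+1)\le9se^{2\Lambda}|S| .
\]
Since $f_x\ge0$, adding a positive constant does not decrease $h_{f_x}$. As $x$ is
$\epsilon$-accurate, we conclude that $N_\epsilon\le\N(f_x+\gamma\epsilon)\le\N(f_x)$.\qed

\bigskip\noindent\textbf{Proof of Proposition \ref{multi}}\medskip

By Lemma~\ref{charge} it suffices to bound the length of a $16$-unresolved sequence for
$f_{x^*}+\gamma\epsilon$. Its terms satisfy
\[
 \dist(u_l,Z)^p\le C_1d_l^{\,s},\qquad d_l\ge(\gamma\epsilon/16)^{1/s},
\]
with $C_1=16\rho(x^*)/\mu$. Put $C_2=(2^sC_1)^{1/(s-p)}$. For the terms with
$C_2\dist(u_l,Z)>1/2$, the numbers $d_l$ are bounded below independently of $\epsilon$. These terms
are uniformly separated, so there are $O(1)$ of them by compactness.

Assign each remaining term to a nearest point of $Z$. Fix $z\in Z$, and let $r_1,\dots,r_M$ be the
distances to $z$ of the terms assigned to it, in order of appearance. For $i\ge2$ the triangle
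inequality gives
\[
 r_i^p\le C_1(r_i+r_{i-1})^s,\qquad r_i+r_{i-1}\ge(\gamma\epsilon/16)^{1/s}.
\]
If $r_i\ge r_{i-1}$, then $r_i>0$ and $(C_2r_i)^{s-p}\ge1$, contrary to $C_2r_i\le1/2$. So
$r_i<r_{i-1}$, and the first inequality gives $C_2r_i\le(C_2r_{i-1})^{s/p}$. For $M\ge2$ we obtain
\[
 \tfrac12C_2(\gamma\epsilon/16)^{1/s}\le C_2r_{M-1}\le2^{-(s/p)^{M-2}} .
\]
Hence $M\le\log\log(1/\epsilon)/\log(s/p)+O(1)$. Summing over $z\in Z$ proves the
proposition.\qed

\end{document}
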